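# Asymptotic Optimality of the Clipped Relaxed Data Step in Contractive Plug-and-Play ADMM under Random Orientation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relaxing the data-fidelity step of plug-and-play (PnP) ADMM moves the fixed point of the algorithm. We ask whether some other data step could move it to a better place. We assume an invertible blur, Gaussian noise, and a denoiser $D$ for which $2D-I$ is a strict contraction, and we orient the image and the denoiser at random relative to the blur. In this model the two-parameter relaxed step, with its gain clipped at one and its parameter range extended, minimizes the mean squared error among all firmly nonexpansive data steps that act on the residual. The competitors include the proximal steps of all convex losses minimized at zero. The result holds for every image and every such denoiser, up to $O(n^{-1/6}\log n)$ for $n$ pixels when the contraction factor and the scale of the problem are fixed. We also show that optimally tuned standard PnP-ADMM can be worse by an unbounded factor, and can improve by an unbounded factor when the blur is made stronger.**

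***Index Terms*—Plug-and-play (PnP), ADMM, relaxation, data fidelity, mean squared error.**

## I. Introduction

Non-blind deblurring estimates an image from its product with a known matrix $H$, observed in additive noise. PnP-ADMM [19] does so by alternating a denoiser with the proximal operator of the least-squares loss. Xing, Katkovnik and Egiazarian [20] replace this proximal step by

$$w\mapsto \beta\,\mathrm{Prox}(w)+(1-\beta)w. \tag{1}$$

They learn $\beta$ together with the proximal parameter $\mu$ and report higher PSNR. Their analysis, which builds on [15], concerns convergence. But (1) also changes the limit of the iteration, and it is one of infinitely many ways to do so. We could learn a separate gain for each frequency, or an entire convex loss. This paper asks which data step gives the most accurate limit for a given, possibly mismatched, denoiser.

Several particular data terms have been studied. Tirer and Giryes [18] compare least squares with back-projection, with exact error formulas for Tikhonov priors. Garber and Tirer [8] interpolate between the two. The lava estimator [6] leads to a related reweighting of the Lasso loss. Optimal separable losses are known for i.i.d. Gaussian matrices with no penalty [2] or a ridge penalty [16]. The opposite problem, in which the loss is fixed and the penalty is optimized, is treated in [5], and for rotationally invariant matrices in [17].

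The closest result is due to Ma and Ping [11]. They show that a rescaled Wiener filter is the linear step that minimizes the effective noise in an iteration of orthogonal approximate message passing (AMP). This does not settle our question. Changing the data step of ADMM changes the effective denoiser as well as the effective noise, and for a mismatched denoiser less noise need not mean less error. We overcome this by moving both along a path on which the error always decreases.

Under the assumptions of Section III-A, our contributions are:

1) Up to a vanishing error, no admissible data step, linear or nonlinear, beats the best clipped relaxed step.
2) When no gain is clipped, the resulting $\beta$ satisfies an approximate orthogonality principle.
3) The tuned clipped relaxed step is asymptotically monotone in the blur spectrum. Standard PnP-ADMM is not, and no fixed $\beta$ is within a constant factor of optimal on all instances.

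The proof uses a formula for the error of the fixed point. Such formulas come from vector AMP [13] and are proved for least squares with separable penalties in [9], [17]. Finitely many iterations with nonseparable denoisers are analyzed in [4], [7]. We need a version that is uniform over data steps, and we prove it along the same lines.

## II. Method

For $a,a'\in\mathbb R^n$ put $\langle a,a'\rangle=a^Ta'/n$ and $|a|^2=\langle a,a\rangle$. For random vectors put $\|a\|^2=\mathbb E|a|^2$. We write $\operatorname{avg}$ for the mean over coordinates, $\operatorname{ntr}=\operatorname{tr}/n$, and $Z$ for an independent standard Gaussian vector.

### A. PnP-ADMM with a general data step

Let $y$ be the observation and $b=H^{-1}y$. Consider

$$\begin{aligned}
x^k&=w^k+Q(b-w^k),\qquad w^k=z^{k-1}-u^{k-1},\\
z^k&=D(x^k+u^{k-1}),\\
u^k&=u^{k-1}+x^k-z^k.
\end{aligned}\tag{2}$$

We call $Q:\mathbb R^n\to\mathbb R^n$ *admissible* if $Q(0)=0$ and $Q$ is firmly nonexpansive, that is, $2Q-I$ is 1-Lipschitz.

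Let $\ell$ be any proper closed convex loss minimized at $0$. The proximal step of $\ell(y-H\,\cdot)$ is admissible, with $Q=I-\mathrm{Prox}_{\ell\circ H}$. Every spectral filter with gains in $[0,1]$ is admissible too, and $Q$ need not be a gradient.

By Minty's theorem [1], $Q$ is admissible exactly when $N=Q^{-1}-I$ is maximal monotone and $0\in N(0)$.

### B. The clipped relaxed step

Let $\lambda_i$ be the eigenvalues of $H^TH$. We work in an orthonormal eigenbasis. There the step (1) has the diagonal gains $\beta\lambda_i/(\lambda_i+\mu)$. Put $t=1/\beta-1$ and $m=\mu/\beta$, and define

$$Q_{t,m}=\operatorname{diag}\frac1{1+(t+m/\lambda_i)_+},\qquad t\in\mathbb R,\quad m\in(0,\infty]. \tag{3}$$

Gain $i$ is *clipped* if $t+m/\lambda_i<0$.

For $t\ge0$, (3) is exactly the step of [20] with $\beta\le1$, and $t=0$ is standard PnP-ADMM. For $-1<t<0$, it is the step with $\beta>1$ and gains capped at one. The values $t\le-1$ continue the same formula, and $m=\infty$ means $Q=0$.

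For $t\ge0$ the associated loss weights the residual by $(tHH^T+mI)^{-1}$. This is the weighting of lava and of regularized back-projection [6], [18].

### C. Random orientation

Fix an image $x$ and a denoiser $D$. Let $U$ be a Haar orthogonal matrix and $\xi$ an independent standard Gaussian vector. We observe

$$y=HUx+\sigma\xi,\qquad\sigma>0, \tag{4}$$

and run (2) with the denoiser $UD(U^T\cdot)$. Then $b=Ux+\nu$, where $\nu$ has independent centered Gaussian entries of variance $\sigma_i^2=\sigma^2/\lambda_i$. The risk is

$$\mathcal R_H(Q)=\|z^*-Ux\|^2,$$

where $(z^*,u^*)$ is the limit of (2). The map $Q$ may depend on $x,D,H,\sigma$, but not on $U$ or $\xi$.

Some assumption on orientation is needed. For $U=I$ and $D=I/2$, the best diagonal gains are $x_i^2/(x_i^2+\sigma_i^2)$, and no two-parameter family contains all of these.

## III. Analysis

### A. Assumptions and main result

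**Assumption 1.** *The data follow (4), $n\ge2$, and $\lambda_{\min}>0$.*

**Assumption 2.** *The map $2D-I$ is $\theta$-Lipschitz for some $\theta<1$.*

Invertibility of $H$ is the strong convexity assumed in [20]. Assumption 2 is stronger than the Lipschitz residual condition used there. It is the strict form of the constraint used to train the denoisers of [12]. The denoiser need not be linear, separable, a gradient, or matched to $x$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\theta$, unless stated otherwise. Put

$$M^2=|x-D(x)|^2+\sigma^2/\lambda_{\min},\qquad \varepsilon=M^2n^{-1/6}\log n .$$

**Theorem III.1** (Optimality of relaxation)**.** *Let Assumptions 1 and 2 hold, and let $\mathcal R^*_H$ be the infimum of $\mathcal R_H(Q)$ over admissible $Q$.*

*(a) There are $t,m$ with $\mathcal R_H(Q_{t,m})\le\mathcal R^*_H+C\varepsilon$.*

*(b) They can be chosen so that, at the fixed point of $Q_{t,m}$, the quantity $\mathcal C=\mathbb E\langle Ux-z^*,u^*\rangle$ satisfies $\mathcal C\le C\varepsilon$ if $t<0$, and*

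$$\big|\,\mathcal C-t\|u^*\|^2\big|\le C(1+|t|)\varepsilon\quad\text{if no gain is clipped.} \tag{5}$$

*(c) If another blur $\tilde H$ has eigenvalues $\tilde\lambda_i\ge\lambda_i$ for all $i$, then some step (3) for $\tilde H$ has risk at most $\mathcal R_H^*+C\varepsilon$.*

The vector $u^*$ is what the denoiser removes from its input. Thus (5) says that $1/\beta-1$ is approximately the regression coefficient of the missing signal on the removed part. If the denoiser oversmooths at this fixed point, in the sense that $\mathcal C>C\varepsilon$, then the near-optimal step is exactly (1) with $\beta\le1$.

### B. Convergence and stability

By Assumption 2, $D$ is a bijection. Put $g(\zeta)=(D^{-1}-I)(x+\zeta)$, so that $|g(0)|\le CM$. Writing $\Delta$ for increments, the assumption reads $|\Delta\zeta-\Delta g|\le\theta|\Delta\zeta+\Delta g|$, or

$$\langle\Delta\zeta,\Delta g\rangle\ge c\,(|\Delta\zeta|^2+|\Delta g|^2),\qquad c=\frac{1-\theta^2}{2(1+\theta^2)}. \tag{6}$$

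**Lemma III.2.** *For admissible $Q$, iteration (2) converges to a unique fixed point. Put $\zeta^*=z^*-Ux$. For every $\zeta$, and every pair $(\zeta',u')$ with $\nu-\zeta'\in N(u')$,*

$$|\zeta^*-U\zeta|+|u^*-Ug(\zeta)|\le C\big(|U\zeta-\zeta'|+|Ug(\zeta)-u'|\big). \tag{7}$$

*Proof.* Let $v^k=x^k+u^{k-1}$. Then $w^{k+1}=U(2D-I)(U^Tv^k)$ and

$$v^{k+1}=\tfrac12v^k+\tfrac12\big[b+(2Q-I)(b-w^{k+1})\big].$$

This map is a contraction with factor $(1+\theta)/2$. Its fixed point satisfies $u^*=Ug(U^T\zeta^*)$ and $\nu-\zeta^*\in N(u^*)$.

Let $\delta=(\delta_1,\delta_2)$ be the two differences on the left of (7), and $e=(e_1,e_2)$ those on the right. By (6), $\langle\delta_1,\delta_2\rangle\ge c|\delta|^2$. Monotonicity of $N$ gives $\langle\delta_1+e_1,\delta_2+e_2\rangle\le0$. Hence $c|\delta|^2\le|\delta||e|+|e|^2/2$, so $|\delta|\le2|e|/c$. ∎

Taking $\zeta=u'=0$ and $\zeta'=\nu$ gives $\|\zeta^*\|+\|u^*\|\le CM$.

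Replacing $D$ by $\mathbb ED(\cdot+\eta Z)$ preserves $\theta$ and changes $D$ uniformly by at most $\eta$. By contraction, all fixed points move by at most $C\eta$, uniformly in $Q$, $H$, $U$ and $\xi$. It therefore suffices to prove Theorem III.1 for smooth $D$, which we now assume.

### C. Scalar equations

Let $\omega\in[0,1]$ and $\gamma\in[c,1/c]$. Define

$$\zeta(h)=\big(\omega I+(1-\omega)\gamma g\big)^{-1}(h),\qquad f(h)=\zeta(h)-\gamma g(\zeta(h)),$$

$$\Psi=\gamma(\gamma I+N)^{-1},\qquad \varphi(p)=\omega p+\Psi(\nu-p).$$

The map inverted in the first line is $c^2$-strongly monotone. So $f$ is $C$-Lipschitz and $|f(0)|\le CM$. The map $\Psi$ is firmly nonexpansive, is continuous in $\gamma$, and has $\Psi(0)=0$. Direct substitution gives

$$\zeta(h)=h+(1-\omega)f(h),\qquad \gamma g(\zeta(h))=h-\omega f(h). \tag{8}$$

It also shows that $\nu-\zeta'\in N(u')$ for

$$\zeta'=\varphi(p)+(1-\omega)p,\qquad \gamma u'=\varphi(p)-\omega p. \tag{9}$$

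A *state* of $Q$ is a quadruple $(\omega,\gamma,\tau,s)$ with

$$\mathbb E\operatorname{ntr}\nabla f(\tau Z)=0,\qquad s=\|f(\tau Z)\|, \tag{10}$$

$$\mathbb E\operatorname{ntr}\nabla\Psi(\nu-sZ)=\omega,\qquad \tau=\|\varphi(sZ)\|. \tag{11}$$

Call a family of vectors *isotropic* if it is centered, jointly Gaussian, i.i.d. across coordinates, and independent of $\nu$. Suppose the two trace conditions hold. Let $(a,h,p)$ be isotropic, where $h$ has variance $\tau^2$ or $0$ and $p$ has variance $s^2$ or $0$. Gaussian integration by parts gives

$$\mathbb E\langle a,f(h)\rangle=\mathbb E\langle a,\varphi(p)\rangle=0. \tag{12}$$

**Lemma III.3.** *Suppose the two trace conditions hold. For isotropic pairs $(h,h')$ and $(p,p')$ with variances as above,*

$$\omega(1-\omega)\|f(h)-f(h')\|^2\le(1-c^4)\|h-h'\|^2,$$

$$\|\varphi(p)-\varphi(p')\|^2\le\omega(1-\omega)\|p-p'\|^2.$$

*Proof.* We have $|\Delta h|^2\le c^{-2}(|\Delta\zeta|^2+|\Delta g|^2)$. So (6) and (8) give

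$$|\Delta h|^2+(1-2\omega)\langle\Delta h,\Delta f\rangle-\omega(1-\omega)|\Delta f|^2\ge c^4|\Delta h|^2.$$

Monotonicity of $N$ and (9) give

$$|\Delta\varphi|^2+(1-2\omega)\langle\Delta\varphi,\Delta p\rangle-\omega(1-\omega)|\Delta p|^2\le0.$$

The cross terms have mean zero by (12). ∎

**Lemma III.4.** *Every admissible $Q$ has a state, and every state has $\tau,s\le CM$.*

*Proof.* Suppose (10) and (11) hold, except that only $\tau\le\|\varphi(sZ)\|$ is known. Lemma III.3 with $h'=p'=0$ gives

$$\tau\le M+\sqrt{\omega(1-\omega)}\,s\le M+|f(0)|+\sqrt{1-c^4}\,\tau .$$

Hence $\tau,s\le CM$. Fix $\tau_{\max}$ larger than this bound.

Let $J=\nabla g(\zeta(\tau Z))$, $\omega'=(1-\omega)\gamma$ and $K=(\omega I+\omega'J)^{-1}$. Then $\nabla f=K-\gamma JK$. For $e\ne0$ and $a=Ke$, inequality (6) gives

$$\frac{\langle e,Ke\rangle}{\langle e,JKe\rangle}=\frac{\omega|a|^2+\omega'\langle a,Ja\rangle}{\omega\langle a,Ja\rangle+\omega'|Ja|^2}\in[c,1/c], \tag{13}$$

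with positive numerator and denominator. Map $(\omega,\gamma,\tau,s)$ to

$$\Big(\mathbb E\operatorname{ntr}\nabla\Psi(\nu-sZ),\ \ \frac{\mathbb E\operatorname{ntr}K}{\mathbb E\operatorname{ntr}JK},\ \ \min\{\tau_{\max},\|\varphi(sZ)\|\},\ \ \|f(\tau Z)\|\Big).$$

With $Y=\nu-sZ$, the first entry equals $\operatorname{avg}\mathbb E[Y_i\Psi_i(Y)]/(s^2+\sigma_i^2)$. So all four entries are continuous, by dominated convergence.

For large $s_{\max}$ the map preserves $[0,1]\times[c,1/c]\times[0,\tau_{\max}]\times[0,s_{\max}]$. Brouwer's theorem gives a fixed point. By the first paragraph the truncation is inactive there, so it is a state. ∎

### D. Risk of the fixed point

**Proposition III.5.** *For every admissible $Q$ and every state of $Q$,*

$$\begin{aligned}
\mathcal R_H(Q)&=\tau^2+(1-\omega)^2s^2+O(\varepsilon),\\
\gamma^2\|u^*\|^2&=\tau^2+\omega^2s^2+O(\varepsilon),\\
\gamma\,\mathbb E\langle\zeta^*,u^*\rangle&=\tau^2-\omega(1-\omega)s^2+O(\varepsilon).
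\end{aligned}$$

The proof reveals $U$ one direction at a time [4], [10], couples it to a Gaussian process as in [14], and adds small noise to keep covariances invertible [3].

*Proof.* Rescale so that $M=1$. Put $\eta=n^{-1/6}$ and $T=\lceil c^{-4}\log n\rceil$. We may assume $2T<n$, since otherwise $n\le C$ and all the quantities are bounded.

*Step 1: a Gaussian recursion.* Let $Z_j,Z_j',a_j,a_j'$ be independent standard Gaussian vectors, independent of $\nu$. Put $h_1=\tau Z_0$, and for $j=1,\dots,T$ put

$$F_j=f(h_j)+\eta a_j,\qquad P_j=\sum_{i=1}^j\Gamma_{ij}Z_i',\qquad p_j=\frac{sP_j}{\sqrt{s^2+\eta^2}},$$

$$\Phi_j=\varphi(p_j)+\eta a_j',\qquad V_j=\sum_{i=1}^j\Gamma'_{ij}Z_i,\qquad h_{j+1}=\frac{\tau V_j}{\sqrt{\tau^2+\eta^2}}.$$

Here $\Gamma$ and $\Gamma'$ are the upper triangular Cholesky factors of the deterministic matrices $(\mathbb E\langle F_i,F_j\rangle)$ and $(\mathbb E\langle\Phi_i,\Phi_j\rangle)$, built column by column. Both matrices dominate $\eta^2I$. By induction from (10) and (11), each $h_j$ has variance $\tau^2$ and each $p_j$ has variance $s^2$.

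The $P_j$ have the same expected Gram matrix as the $F_j$, and the $V_j$ have the same as the $\Phi_j$. So Lemma III.3 gives

$$\begin{aligned}
\|h_{j+2}-h_{j+1}\|^2&\le\omega(1-\omega)\|F_{j+1}-F_j\|^2+2\eta^2\\
&\le(1-c^4)\|h_{j+1}-h_j\|^2+3\eta^2 .
\end{aligned}$$

Thus $\|h_{T+1}-h_T\|\le C\eta$, and therefore

$$\|V_T-h_T\|+\|P_T-p_T\|\le C\eta. \tag{14}$$

*Step 2: construction of $U$.* Collect the $F_j$ and $\Phi_j$ as columns, and put $\bar F=F\Gamma^{-1}$ and $\bar\Phi=\Phi\Gamma'^{-1}$. Form

$$X=n^{-1/2}[\bar F_1,Z_1,\dots,\bar F_T,Z_T],\qquad X'=n^{-1/2}[Z_1',\bar\Phi_1,\dots,Z_T',\bar\Phi_T].$$

Each column contains a new independent Gaussian vector, so both matrices have full column rank almost surely. Let $X=OS$ and $X'=O'S'$ be their Gram–Schmidt factorizations. Draw $U$ uniformly among the orthogonal matrices with $UO=O'$.

We claim that $U$ is Haar and independent of $\nu$. Condition on $\nu$, $Z_0$ and all $a_j,a_j'$, and reveal the pairs of columns in order. Let $U_l$ be uniform subject to the first $l$ column constraints.

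Given the past, the $l$-th column of one of $O,O'$ is determined. The $l$-th column of the other is uniform on the unit sphere orthogonal to its predecessors. This is exactly the law of the image of the determined column under $U_{l-1}$, or under its inverse. So $U_l$ and $U_{l-1}$ have the same law given the past, and induction proves the claim.

*Step 3: $UX$ is close to $X'$.* By (12), $\mathbb EX^TX=\mathbb EX'^TX'=I$. Each of $F_j,\Phi_j,Z_j,Z_j'$ is a $C$-Lipschitz function of the underlying standard Gaussians and has $\|\cdot\|\le C$. By the Gaussian Poincaré inequality, their pairwise inner products have variance at most $C/n$. Since $\Gamma^{-1}$ and $\Gamma'^{-1}$ have operator norm at most $1/\eta$,

$$\mathbb E\|X^TX-I\|_F^2+\mathbb E\|X'^TX'-I\|_F^2\le CT^2\eta^{-4}/n=CT^2\eta^2 .$$

Write $S^TS=I+E$. We claim $\|S-I\|_{\rm op}\le5\|E\|_F$. If $\|E\|_F\ge1/2$, this follows from $\|S\|_{\rm op}\le1+\|E\|_F/2$.

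Otherwise let $I+R$ be the Cholesky factor of $I+\vartheta E$, for $\vartheta\in[0,1]$. Since $R$ is triangular,

$$\sqrt2\|R\|_F\le\|R+R^T\|_F\le\|E\|_F+\|R\|_F^2.$$

By continuity in $\vartheta$, $\|R\|_F$ never reaches $1/\sqrt2$. Hence $\|R\|_F\le\sqrt2\|E\|_F$, which proves the claim. The same bound holds for $S'$.

It follows that $\|UX-X'\|_{\rm op}=\|S-S'\|_{\rm op}$ has root mean square at most $CT\eta$. The last columns of $\Gamma$ and $\Gamma'$ have bounded Euclidean norm, so

$$\|UF_T-P_T\|+\|UV_T-\Phi_T\|\le CT\eta .$$

*Step 4: conclusion.* Together with (14), this gives

$$\|Uf(h_T)-p_T\|+\|Uh_T-\varphi(p_T)\|\le CT\eta.$$

Apply (7) with $\zeta=\zeta(h_T)$ and the pair (9) at $p=p_T$. By (8), the pair $(U^T\zeta^*,\gamma U^Tu^*)$ is within $CT\eta$, in $\|\cdot\|$, of

$$\big(h_T+(1-\omega)f(h_T),\ \ h_T-\omega f(h_T)\big).$$

Finally, $\|h_T\|=\tau$, $\|f(h_T)\|=s$ and $\mathbb E\langle h_T,f(h_T)\rangle=0$. ∎

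### E. Proof of Theorem III.1

We prove (c), since (a) is the case $\tilde H=H$. Put $\tilde\sigma_i^2=\sigma^2/\tilde\lambda_i\le\sigma_i^2$. Choose an admissible $Q$ with $\mathcal R_H(Q)\le\mathcal R_H^*+\varepsilon$, and let $(\omega_0,\gamma_0,\tau_0,s_0)$ be a state of $Q$.

*Degenerate cases.* A firmly nonexpansive map whose Jacobian has zero diagonal almost everywhere is constant. Applying this to $\Psi$ and to $I-\Psi$ shows that $\omega_0=0$ forces $Q=0$, and $\omega_0=1$ forces $Q=I$.

The step $Q=0$ is $Q_{0,\infty}$. It has $u^*=0$ and a risk independent of $H$. The step $Q=I$ is (3) with every gain clipped. It has $\zeta^*=\nu$, so its risk is $\operatorname{avg}\sigma_i^2$, and $\mathcal C\le0$ by monotonicity of $g$. All claims hold in these two cases, so assume $0<\omega_0<1$.

*Step 1: an inequality satisfied by every data step.* For $0<\omega<1$ and $s\ge0$ define

$$W(\omega,s)=\min\big\{\operatorname{avg}(s^2+\tilde\sigma_i^2)\pi_i^2:\ \pi\in[0,1]^n,\ \operatorname{avg}\pi_i=\omega\big\}.$$

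By the Lagrange conditions, the unique minimizer is

$$\pi_i=\min\Big\{1,\frac{\kappa}{s^2+\tilde\sigma_i^2}\Big\}, \tag{15}$$

where $\kappa>0$ is determined by $\operatorname{avg}\pi_i=\omega$. The function $W$ is continuous, and Jensen's inequality gives

$$W(\omega,s)\ge\omega^2\big(s^2+\min_i\tilde\sigma_i^2\big). \tag{16}$$

For the given $Q$, put $Y=\nu-s_0Z$ and $\pi_i^0=\mathbb E\,\partial_i\Psi_i(Y)$. These numbers lie in $[0,1]$ and have mean $\omega_0$. Integration by parts gives $\mathbb E[Y_i\Psi_i(Y)]=(s_0^2+\sigma_i^2)\pi_i^0$. By Cauchy–Schwarz,

$$\mathbb E\,\Psi_i(Y)^2\ge(s_0^2+\sigma_i^2)(\pi_i^0)^2.$$

Also $\|\Psi(Y)\|^2=\tau_0^2+\omega_0^2s_0^2$, by (11) and (12). Therefore

$$\tau_0^2+\omega_0^2s_0^2\ge W(\omega_0,s_0). \tag{17}$$

*Step 2: a path along which the error decreases.* Put

$$\alpha_0=\frac{\omega_0}{(1-\omega_0)\gamma_0},\qquad \varrho=\frac{\tau_0}{(1-\omega_0)\gamma_0}.$$

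For $\alpha\ge\alpha_0$, let $\zeta_\alpha$ solve

$$\alpha\zeta_\alpha+g(\zeta_\alpha)=\varrho Z. \tag{18}$$

With $J=\nabla g(\zeta_\alpha)$ and $\chi=\mathbb E\operatorname{ntr}(\alpha I+J)^{-1}$, define

$$\omega=\alpha\chi,\qquad\gamma=\frac{\chi}{1-\omega},\qquad\tau=\chi\varrho,\qquad s=\|\zeta_\alpha-\gamma g(\zeta_\alpha)\|.$$

These depend continuously on $\alpha$. Since $1-\omega=\mathbb E\operatorname{ntr}J(\alpha I+J)^{-1}$, the computation (13) gives $0<\omega<1$ and $\gamma\in[c,1/c]$.

Multiplying (18) by $\chi$ shows that $\zeta_\alpha=\zeta(\tau Z)$ for the parameters $(\omega,\gamma)$. Moreover,

$$\mathbb E\operatorname{ntr}\nabla f(\tau Z)=\frac{\chi-\gamma(1-\omega)}{\chi}=0.$$

So (10) holds along the whole path. By (8) and integration by parts,

$$\|\zeta_\alpha\|^2=\tau^2+(1-\omega)^2s^2. \tag{19}$$

At $\alpha=\alpha_0$, the trace condition of the original state says that $\gamma=\gamma_0$. Since $\omega/(1-\omega)=\alpha\gamma$, we get $\omega=\omega_0$, and then $\tau=\tau_0$ and $s=s_0$. Thus the path starts at the original state.

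For $\alpha>\alpha_0$, put $\delta=\zeta_{\alpha_0}-\zeta_\alpha$. Monotonicity of $g$ and (18) give

$$0\le\langle g(\zeta_{\alpha_0})-g(\zeta_\alpha),\delta\rangle=(\alpha-\alpha_0)\langle\zeta_\alpha,\delta\rangle-\alpha_0|\delta|^2 .$$

Hence $\langle\zeta_\alpha,\delta\rangle\ge0$, and

$$|\zeta_\alpha|\le|\zeta_{\alpha_0}|\quad\text{for every }Z. \tag{20}$$

This is the monotone-operator form of a fact used in [5], [17]: a quadratic penalty centered at the truth cannot increase the error.

*Step 3: the path meets a relaxed step.* Consider the continuous function

$$\alpha\mapsto\tau^2+\omega^2s^2-W(\omega,s).$$

It is nonnegative at $\alpha_0$ by (17). As $\alpha\to\infty$, we have $\tau\le\varrho/\alpha\to0$ and $\omega/(1-\omega)\ge c\alpha\to\infty$. By (16) the function is eventually negative, so it vanishes at some $\alpha_1\ge\alpha_0$.

Take the parameters at $\alpha_1$ and the gains (15), and put

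$$t=\gamma\Big(\frac{s^2}{\kappa}-1\Big),\qquad m=\frac{\gamma\sigma^2}{\kappa}. \tag{21}$$

The step $Q_{t,m}$ for $\tilde H$ has

$$N=\operatorname{diag}(t+m/\tilde\lambda_i)_+=\gamma\operatorname{diag}(1/\pi_i-1),$$

and hence $\Psi=\operatorname{diag}\pi_i$. The normalized trace of $\Psi$ is $\omega$, and $\|\varphi(sZ)\|^2=W-\omega^2s^2=\tau^2$. So (11) holds, and we have found a state of $Q_{t,m}$.

The scale $M$ is no larger for $\tilde H$ than for $H$. Proposition III.5, (19) and (20) give

$$\mathcal R_{\tilde H}(Q_{t,m})\le\|\zeta_{\alpha_1}\|^2+C\varepsilon\le\|\zeta_{\alpha_0}\|^2+C\varepsilon\le\mathcal R_H(Q)+2C\varepsilon .$$

This proves (a) and (c).

*Step 4: orthogonality.* Let $\tilde H=H$. For this state, Proposition III.5 gives $\gamma^2\|u^*\|^2=W+O(\varepsilon)$ and

$$\gamma\,\mathcal C=\omega s^2-W+O(\varepsilon)=\operatorname{avg}\pi_i\big(s^2-\min\{\kappa,s^2+\sigma_i^2\}\big)+O(\varepsilon).$$

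If $t<0$, then $\kappa>s^2$ and the average is negative. If no gain is clipped, then $W=\kappa\omega$, so $\omega s^2-W=tW/\gamma$ by (21). This proves (b). ∎

## IV. Evaluation

We now show analytically that the parameter $\beta$ cannot be dropped.

**Theorem IV.1** (Cost of a fixed relaxation)**.** *For every $\beta_0\in(0,1]$ there is $c_0>0$ with the following property. For every large integer $L$ and every sufficiently large multiple $n$ of $8L$, there is an instance of Assumptions 1 and 2, with circulant $H$ and linear $D$, such that:*

*(i) every step (3) with $\beta\in[\beta_0,\infty)$ has risk at least $c_0L$, whatever $\mu$ is;*

*(ii) some step (1) with $0<\beta<1$ has risk at most $4$;*

*(iii) for a circulant $H'$ with $\lambda_i'<\lambda_i$ for all $i$, standard PnP-ADMM with a suitable $\mu$ has risk at most $4$.*

*Proof.* Split the coordinates into $4L$ equal groups, indexed by $j$. Put

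$$\lambda_j=2^{-j},\qquad\sigma^2=2^{-3L},\qquad g_j=2^{j-4L}/L,\qquad D=\operatorname{diag}(1+g_j)^{-1}.$$

Let $x_j^2=L$ for $j\le L$, and $x_j^2=1$ otherwise. The multiplicities are even, so $H$ can be a real circulant matrix.

Both $\theta$ and $M$ depend only on $L$. So the error in Proposition III.5 tends to zero as $n\to\infty$, uniformly in the step, and it suffices to bound the risk given by the states. In this proof, implied constants depend only on $\beta_0$.

Consider a state with $0<\omega<1$ and $\Psi=\operatorname{diag}\pi_j$. Put $\alpha=\omega/((1-\omega)\gamma)$ and $d_j=\alpha/(\alpha+g_j)$. In group $j$ we have $\zeta(h)=d_jh/\omega-(1-d_j)x_j$. The trace conditions are $\operatorname{avg}d_j=\operatorname{avg}\pi_j=\omega$. Define

$$A_d=1-\frac{\operatorname{avg}d_j(1-d_j)}{\omega(1-\omega)},\qquad A_\pi=1-\frac{\operatorname{avg}\pi_j(1-\pi_j)}{\omega(1-\omega)},$$

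$$B_x=\operatorname{avg}(1-d_j)^2x_j^2,\qquad B_\nu=\operatorname{avg}\pi_j^2\sigma_j^2,\qquad \Sigma=(1-\omega)^2s^2.$$

Then $A_d,A_\pi\in[0,1]$, and the remaining state equations are

$$\Sigma=A_d\frac{1-\omega}{\omega}\tau^2+B_x,\qquad \tau^2=A_\pi\frac{\omega}{1-\omega}\Sigma+B_\nu. \tag{22}$$

The risk given by the state is $\tau^2+\Sigma$. It is at least $B_x$ and at least $B_\nu$, and $(1-A_dA_\pi)\Sigma\ge B_x$.

*Lower bound.* The cases $\omega=0$ and $\omega=1$ are $Q=0$ and $Q=I$. Their risks are $|x|^2\ge L/4$ and $\operatorname{avg}\sigma_j^2\ge2^L/(4L)$. Three cases remain.

If $\omega\le1/8$, the mean of $d_j$ over $j\le L$ is at most $1/2$. Hence $B_x\ge L/16$.

If $\omega\ge15/16$, then $\sum_j(1-\pi_j)\le L/4$. So $\pi_j\ge1/2$ for some $j\ge7L/2$, and $B_\nu\ge2^{L/2}/(16L)$.

Otherwise $B_x\ge(1-\omega)^2\ge1/256$. The trace condition in (10) gives $\gamma\ge1/\max_jg_j=L$. Since $|t|\le1/\beta_0$,

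$$\pi_j=\min\Big\{1,\frac{\gamma}{\gamma+t+m2^j}\Big\}=\frac1{1+m'2^j}+O(1/L),\qquad m'=\frac m{\gamma+t}.$$

For every $a>0$ we have $\sum_ja2^j/(1+a2^j)^2\le4$. So both $\operatorname{avg}d_j(1-d_j)$ and $\operatorname{avg}\pi_j(1-\pi_j)$ are $O(1/L)$. Hence $1-A_dA_\pi=O(1/L)$, and $\Sigma$ is at least a constant times $L$. This proves (i).

*Upper bound.* Take $\omega=1/2$ and $1/\gamma=\alpha=\sqrt{g_{2L}g_{2L+1}}$. By symmetry, $\operatorname{avg}d_j=1/2$. Put

$$\pi_j=\frac1{1+r(1+\sigma_j^2)},$$

with $r>0$ chosen so that $\operatorname{avg}\pi_j=1/2$.

For fixed $r$, this mean tends to $3/(4(1+r))$ as $L\to\infty$. Hence $r\to1/2$ and $A_\pi\to1/3$. Also $B_x\le1$, because $1-d_j\le2^{-L}$ for $j\le L$. Finally,

$$B_\nu\le\operatorname{avg}\pi_j^2(1+\sigma_j^2)\le\frac1{4r}. \tag{23}$$

So (22) has a nonnegative solution with $\Sigma\le9/4+o(1)$ and $\tau^2\le5/4+o(1)$. This is a state of $Q_{t,m}$ with $t=\gamma r>0$ and $m=\gamma r\sigma^2$, which proves (ii).

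Now let $1/\lambda_j'=1/\lambda_j+1/\sigma^2$. Then $t+m/\lambda_j=m/\lambda'_j$, so the same gains form an unrelaxed step for $H'$. The noise variances become $1+\sigma_j^2$, which (23) already covers. This proves (iii). ∎

## V. Conclusion

Under random orientation, the design of a firmly nonexpansive data step for PnP-ADMM reduces asymptotically to two numbers, the parameters of the relaxed step of [20] with clipping allowed. Learning a convex loss or a full spectral filter brings no further asymptotic gain, while fixing $\beta$ can cost an unbounded factor.

The result has limits. It concerns fixed points, and the best parameters depend on the unknown image. It does not cover singular blurs, expansive data steps, or denoisers that violate Assumption 2. Convolutional denoisers are aligned with the Fourier basis, so the theorem does not apply directly to the experiments of [20], and we have run no experiments of our own.
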